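# HOW LARGE MUST A COMMUNITY BE TO KEEP ITS DIVERSITY? RECURRENT AVALANCHES IN GENERALIZED REPLICATOR DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model of Borkar, Jain and Rangarajan, in which $N$ agents learn mixed strategies over $s$ pure strategies. We take the payoff matrix to be diagonally subdominant, to have an evolutionarily stable strategy with all weights at least $1/(2s)$, and to have condition number at most $\kappa$. Every corner that lacks a strategy is then unstable once $N>2\kappa s^{3/2}$. We show that this does not secure diversity. For $s\ge12$, $\kappa\ge s^{15}$ and every $N$ between $\kappa s^2$ and $(\kappa/s^9)^{s^2/4-O(s)}$, we construct an open set of such matrices, depending on $N$, for which a positive measure set of initial conditions produces infinitely many avalanches. Each avalanche temporarily leaves one strategy with a share exponentially small in the elapsed time. Conversely, the dynamics is permanent once $N\ge 4s(2\kappa s^4)^{s(s+1)/2}$. In this range of $s$ and $\kappa$, the worst-case community size needed for permanence is therefore $\kappa^{\Theta(s^2)}$.

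## I. INTRODUCTION

A community of specialists keeps an activity alive only while some of its members find it worth pursuing. One expects a large community to be safe in this respect, since no individual has much influence on the whole. But one change of occupation can prompt several others, and these can prompt more. In this paper we ask how large a community must be before such chain reactions stop threatening its diversity.

We use the model of Borkar, Jain and Rangarajan [1]. Agent $\alpha\in\{1,\dots,N\}$ holds a probability vector $\mathbf p^\alpha$ over $s$ strategies, which evolves by the generalized replicator dynamics (GRD)

$$\dot p_i^\alpha=p_i^\alpha\,(\mathbf e_i-\mathbf p^\alpha)\cdot A\sum_{\beta\ne\alpha}\mathbf p^\beta . \tag{1.1}$$

Here $A=(a_{ij})$ is the payoff matrix and $\mathbf e_i$ is the $i$th unit vector. If all agents start alike, (1.1) reduces to the ordinary, or pure, replicator dynamics (PRD), run at speed $N-1$.

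The results of [1] concern corners, the states in which every agent plays a pure strategy. If PRD has an isolated interior equilibrium, the stable corners that use all strategies approach its proportions as $N$ grows. If also $s=3$ and $A$ is diagonally subdominant, all corners that lack a strategy are unstable for $N>N_0(A)$. An extension to all states lacking a strategy is announced there, for $s=3$ and under a further condition. The authors draw attention to the size of $N_0$, ask for conditions valid for larger $s$, and relate their notion of diversity to permanence. Their companion paper [2] argues that a sufficiently large community generically ends at a diversified corner. We know of no earlier estimate of the size needed for permanence.

For Lotka–Volterra systems and PRD, it is well known that instability of the boundary equilibria does not imply permanence [3–5]. This difficulty disappears when there is an interior evolutionarily stable strategy (ESS), because an interior ESS attracts all interior trajectories of PRD [3]. We show that for GRD the difficulty remains, up to an enormous community size. With payoffs of condition number $s^{15}$ and a roughly uniform ESS, $s^{17}$ agents suffice to destabilize every deficient corner. Permanence can require $s^{\Theta(s^2)}$ agents, and that many are always enough.

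Section II fixes the notation and treats the corners. Section III states the lower bound and the upper bound that matches it up to a constant factor in the exponent. Section IV discusses their scope. The two main proofs are in the appendices.

## II. DIVERSITY, PERMANENCE AND CORNER EQUILIBRIA

### A. Preliminaries

**Notation and notions of diversity**

The share of strategy $i$ is $\bar x_i=N^{-1}\sum_\alpha p_i^\alpha$. A trajectory is *interior* if all $p_i^\alpha$ are positive. A corner is described by the numbers $\mathbf n=(n_1,\dots,n_s)$ of agents playing each strategy. As in [1], it is a *non-FDCEP* (a corner equilibrium point that is not fully diversified) if some $n_i=0$.

GRD is *permanent* if there is a $\delta_0>0$ such that $\liminf_{t\to\infty}\bar x_i\ge\delta_0$ for every $i$ and every interior trajectory. It is *persistent* if no share tends to zero along an interior trajectory.

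We write $|\cdot|$ for the Euclidean norm and $\mathbf 1=(1,\dots,1)$. For a set $S$ of strategies, $z(S)=\sum_{i\in S}z_i$. If the entries of $z$ sum to zero, we put $\|z\|=\max_S z(S)=\frac12\sum_i|z_i|$.

**Conditions on the payoff matrix**

The first two conditions are those of [1].

- **A1**: There is a unique probability vector $\mathbf x$ with $A\mathbf x\in\mathbb R\mathbf 1$, and all its entries are positive.
- **A2**: $a_{ii}<a_{ji}$ for all $j\ne i$ (diagonal subdominance).
- **A3**: For some $\gamma>0$, $z\cdot Az\le-\gamma|z|^2$ whenever $z\cdot\mathbf 1=0$.

Given **A1**, condition **A3** says that $\mathbf x$ is an ESS. With the best $\gamma$, we call $\kappa(A)=\max_{i,j}|a_{ij}|/\gamma$ the *condition number*. It is at least $1/2$.

Let $\mathcal A(s,\kappa)$ be the class of $s\times s$ matrices that satisfy **A1**–**A3**, have $\kappa(A)\le\kappa$, and have all $x_i\ge1/(2s)$. The last requirement excludes examples in which a strategy is endangered simply because its equilibrium share is tiny. The deviation of the community from equilibrium, counted in agents, is

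$$\mathbf g=\sum_\alpha\mathbf p^\alpha-N\mathbf x .$$

### B. Instability of non-fully diversified corners

The eigenvalues of (1.1) at the corner $\mathbf n$ are [1]

$$\lambda_{ij}=(A\mathbf n)_i-(A\mathbf n)_j-(a_{ij}-a_{jj}),\qquad n_j>0,\ i\neq j .$$

The following estimate is routine. It is akin to known comparisons of Nash and Wardrop equilibria [6], and we include it as a benchmark.

**Theorem 2.1.** *If $A\in\mathcal A(s,\kappa)$ and $N>2\kappa s^{3/2}$, every non-FDCEP has a positive eigenvalue.*

**Proof.** Scale $A$ so that $\gamma=1$, and suppose that all $\lambda_{ij}\le0$. Then $(A\mathbf g)_j\ge\max_i(A\mathbf g)_i-2\kappa$ whenever $n_j>0$, and in particular whenever $g_j>0$. Hence

$$|\mathbf g|^2\le-\mathbf g\cdot A\mathbf g\le2\kappa\|\mathbf g\|\le\kappa\sqrt s\,|\mathbf g|.$$

It follows that $n_i\ge N/(2s)-\kappa\sqrt s>0$ for every $i$. $\Box$

## III. THE COMMUNITY SIZE NEEDED FOR PERMANENCE

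### A. Recurrent loss of diversity

**Theorem 3.1.** *Let $s\ge12$, $\kappa\ge s^{15}$, $r=\lfloor s/2\rfloor-3$, and*

$$\kappa s^2\le N\le(\kappa/s^9)^{\,r^2-r-1}.$$

*There is a nonempty open set of matrices in $\mathcal A(s,\kappa)$, depending on $N$, for each of which the following hold.*

*(i) Every non-FDCEP has a positive eigenvalue.*

*(ii) There are a strategy $i$, a constant $c>0$ and a nonempty open set of interior initial conditions such that, from almost every point of this set, $\bar x_i(t)\le e^{-ct}$ along a sequence of times tending to infinity. The $\omega$-limit set of such a trajectory contains a non-FDCEP.*

The proof is in Appendix A. The idea is as follows.

Two sectors, with $r$ strategies each, are coupled by a large zero-sum interaction. When some agents change strategy in one sector, at least $\kappa/s^9$ times as many are induced to change in the other. The new movers undermine the reason for the earlier moves. However, the earlier movers have meanwhile built up a preference for their new strategy, and they need time to unlearn it. If each stage is much shorter than the one before, nobody returns before the avalanche is over.

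We arrange that every pair of strategies within a sector can supply one stage, which gives $r(r-1)$ stages. Three further agents act as a clock that starts the avalanche, sends everybody home, and starts it again.

The clock is a variant of Jordan's three-player cycle [7]. Cycles of growing period and their piecewise linear description are familiar from [8,9]. Within one stage the agents sort themselves much as in the market entry games of [10].

### B. A bound along all interior trajectories

**Theorem 3.2.** *Let $s\ge2$, and let $A$ satisfy **A1** and **A3** with $\kappa(A)\le\kappa$. For every $N\ge2$ and every interior trajectory,*

*(i) $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^T\|\mathbf g\|^2dt\le\frac{\kappa^2s^4}4$;*

*(ii) $\|\mathbf g(t)\|\le(2\kappa s^4)^{s(s+1)/2}$ for all sufficiently large $t$.*

The proof is in Appendix B. Neither **A2** nor convergence of the trajectory is required. Under **A3**, the theorem extends the $N$-independent control of stable corners in [1] to all interior trajectories.

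The proof shows that each amplification of $\|\mathbf g\|$ by a factor $2\kappa s^4$ closes one more route between two strategies for the rest of the avalanche. The count of these routes is the one behind the bound of Goemans, Gupta and Jaillet on chains of ring families [11].

### C. The threshold

Let $N_*(s,\kappa)$ be the least positive integer such that GRD is permanent for all $N>N_*(s,\kappa)$ and all $A\in\mathcal A(s,\kappa)$.

**Corollary 3.3.** *For $s\ge12$, $\kappa\ge s^{15}$ and $r=\lfloor s/2\rfloor-3$,*

$$\left\lfloor(\kappa/s^9)^{r^2-r-1}\right\rfloor\le N_*(s,\kappa)\le4s\,(2\kappa s^4)^{s(s+1)/2}.$$

*In particular $\log N_*=\Theta(s^2\log\kappa)$ in this range, with absolute implied constants.*

**Proof.** We have $\kappa/s^9\ge\kappa^{2/5}$ and $r^2-r-1\ge5$. The upper end of the range in Theorem 3.1 is thus at least $\kappa^2$, and that theorem gives the lower bound. If $N$ is at least the right-hand side, Theorem 3.2(ii) gives $\bar x_i\ge1/(4s)$ at all late times. $\Box$

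## IV. DISCUSSION AND CONCLUSIONS

(i) The notions of diversity discussed in [1] require very different community sizes. In $\mathcal A(s,\kappa)$, deficient corners are unstable for $N>2\kappa s^{3/2}$. Persistence holds for $N>\kappa s^3$, by Theorem 3.2(i). Permanence needs $N=\kappa^{\Theta(s^2)}$ in the worst case, for $s\ge12$ and $\kappa\ge s^{15}$. The corner results therefore extend to a guarantee of permanence, but not at a comparable community size.

(ii) The failure comes from differences between agents. For each matrix in Theorem 3.1, a community of agents who start alike in the interior converges to the ESS.

(iii) The construction is a worst case. Its open set of matrices is very small, and we make no claim about typical payoffs. The losses of diversity are also temporary. By Theorem 3.2(i), the long-run fraction of time during which some share is below $1/(4s)$ is at most $4\kappa^2s^6/N^2$. In a model that removed strategies whose share fell below a fixed cutoff, a sufficiently late avalanche would make the loss final.

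(iv) As $\kappa\to\infty$, our bounds place the exponent of $\kappa$ between $s^2/4-O(s)$ and $s(s+1)/2$. We have not determined the leading constant. The true threshold for $s<12$, or for small $\kappa$, also remains open.

## APPENDIX A

We prove Theorem 3.1. Part (i) will follow from Theorem 2.1 once the matrices are shown to lie in $\mathcal A(s,\kappa)$. Put

$$M=\lfloor\kappa/(12s^7)\rfloor,\qquad K=s^7M,\qquad D=s^{11},\qquad L=r(r-1).$$

Then $M\ge\kappa/s^9\ge s^6$ and $144D\le K\le\kappa/12$.

**Step 1. Blocks and moves**

Divide the strategies into blocks:

- two sectors $P$ and $Q$, each with strategies labelled $1,\dots,r$;
- three clock blocks $C_k=\{k^-,k^+\}$, $k=1,2,3$;
- a singleton, if $s$ is odd.

Let $\psi(i)=i^3+3r^2i^2$. Attach to strategy $i$ the planar point $v_i=(i,-2\psi(i))$ in $P$, and $v_i=(i,\,i-2\psi(i))$ in $Q$. Translate each of the two families to have mean zero. The determinant of two such points, or of two differences within sectors, is at most $18r^5\le s^5$ in absolute value.

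A *move* is a pair $i<j$ in one sector. It has source $i$, target $j$, length $\ell=j-i$ and direction $\mathbf u=\mathbf e_j-\mathbf e_i$. We have $v_j-v_i=\ell\,(1,\sigma)$, where

$$\sigma=-2\,[\,i^2+ij+j^2+3r^2(i+j)\,]$$

in $P$, and $\sigma$ is one larger in $Q$. The bracket determines $i+j$ and then $ij$, so the $L$ slopes are distinct integers. Number the moves $1,\dots,L$ by increasing slope, with data $i_m,j_m,\ell_m,\mathbf u_m,\sigma_m$. The moves then alternate between the sectors, and $i_m+j_m$ is nonincreasing in $m$.

Let $\iota$ have entry $i$ at strategy $i$ of each sector and zero elsewhere, so that $|\iota|^2\le s^3/4$. Put $\mathbf c_k=\mathbf e_{k^+}-\mathbf e_{k^-}$ and

$$\phi_1=(1+\tfrac1r)\,\iota+\mathbf e_{2^+},\qquad \phi_2=-10s^3\iota+\mathbf e_{3^+},\qquad \phi_3=-\mathbf e_{1^+}-\mathbf e_{2^+}.$$

Let $H^0$ be the sum of the following four matrices, whose unlisted entries are zero.

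1. The $(i,j)$ entry is $1$ if $i<j$ lie in one sector, and the $(k^-,k^+)$ entries are $D$.
2. The $(i,j)$ entry is $K$ if $i,j$ lie in different blocks.
3. The $(i,j)$ entry is $M\det(v_j,v_i)$ if $i,j$ lie in different sectors.
4. The matrix $\frac12\sum_k\phi_k\mathbf c_k^T$.

The diagonal of $H^0$ is zero, and its entries between different blocks lie in $[0.99K,1.01K]$. Writing $[\cdot]$ for an indicator, we have $H^0\mathbf c_k=\phi_k+D\mathbf e_{k^-}$ and

$$\mathbf u_m\cdot H^0\mathbf u_l=\begin{cases}M\ell_m\ell_l(\sigma_m-\sigma_l)&\text{in different sectors},\\ [\,i_m<i_l\le j_m\,]-[\,i_m<j_l\le j_m\,]&\text{in the same sector}.\end{cases}\tag{A.1}$$

In particular $\mathbf u_l\cdot H^0\mathbf u_l=-1$.

**Step 2. The sizes of the stages**

Define recursively

$$V_0(m)=(1+\tfrac1r)\ell_m,\qquad N_l=\lceil V_{l-1}(l)\rceil,\qquad V_l(m)=V_{l-1}(m)+N_l\,\mathbf u_m\cdot H^0\mathbf u_l .$$

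Thus $V_l(m)$ is the incentive to make move $m$ after $l$ stages, and $N_l$ is the number of agents in stage $l$. Since (A.1) is an integer,

$$V_{l-1}(l)=N_l-1+\ell_l/r,\qquad 1/r\le\ell_l/r\le1-1/r.\tag{A.2}$$

**Lemma A.1.** *$V_l(m)>0$ for $0\le l<m\le L$, and $N_{l+1}\ge MN_l$ for $1\le l<L$.*

**Proof.** Consecutive moves lie in different sectors, so $V_{l-1}(l+1)>0$ implies $N_{l+1}\ge MN_l$. It remains to prove positivity, which we do by induction on $l$.

The only case to check is $\mathbf u_m\cdot H^0\mathbf u_l=-1$. Then the moves lie in one sector and $j_l\le j_m$. Since $i_m+j_m\le i_l+j_l$, we get $i_m\le i_l$, and so $\ell_m>\ell_l$. For $l=1$ this gives $V_1(m)=(1+1/r)\ell_m-(\ell_1+1)>0$.

For $l\ge2$, (A.1) shows that move $l-1$ raises the incentive for $m$ by at least $M$ more than it raises the incentive for $l$. Hence

$$V_l(m)\ge V_{l-1}(m)-V_{l-1}(l)-1\ge MN_{l-1}-V_{l-2}(l)-1 .$$

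By the geometric growth already established,

$$V_{l-2}(l)\le s+s^5M\sum_{k\le l-2}N_k\le s+2s^5N_{l-1}.$$

As $M\ge s^6$, we conclude that $V_l(m)>0$. $\Box$

**Step 3. The ideal avalanche**

Give each agent a *home* strategy $h(\alpha)$, so that the number $n_i$ of agents with home $i$ satisfies $|n_i-N/s|<1$. Agents with home in $P\cup Q$ are *workers*.

Start with everybody at home. At stage $l=1,2,\dots$, let $N_l$ of the agents whose home is $i_l$, and who have not yet moved, switch to $j_l$. Stop at the first stage $l_*$ at which at most $N_l$ such agents remain, and let all of them switch. This stage exists because $N_L\ge M^{L-1}\ge N$. Every move with target $i_{l_*}$ comes after $l_*$. **At the end, therefore, nobody plays $i_{l_*}$.**

For a small $\delta>0$, put $\theta_0=0$ and $\theta_{l+1}=\theta_l+\delta^{l+1}$. The switches of stage $l$ take place at time $\theta_l$, and the stage lasts until $\theta_{l+1}$. Let $\bar{\mathbf d}^\alpha(\theta)$ be zero before agent $\alpha$ moves, and the direction of her move afterwards. Put

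$$w_m=\sum_{l=0}^{m-1}V_l(m)\,\delta^{l+1}\quad(m\le l_*),\qquad w_m=1\quad(m>l_*).$$

A worker gives her home the score $0$. She gives the target of each move $m$ out of her home the score $\bar y_m^\alpha$ defined by

$$\bar y^\alpha_m(0)=-w_m,\qquad \frac{d\bar y_m^\alpha}{d\theta}=V_0(m)+\mathbf u_m\cdot H^0\sum_{\beta\ne\alpha}\bar{\mathbf d}^\beta .\tag{A.3}$$

**Lemma A.2.** *For small $\delta$, each worker's current strategy has strictly the highest score throughout $[0,\theta_{l_*+1}]$, with one exception. At time $\theta_l$, $1\le l\le l_*$, the workers with home $i_l$ who have not moved earlier have exactly two best strategies, $i_l$ and $j_l$.*

**Proof.** Scores with $m>l_*$ stay at $-1+O(\delta)$. Let $m\le l_*$, and consider a worker with home $i_m$ who does not move before stage $m$. By Lemma A.1, her score $\bar y_m$ increases strictly until it reaches $0$ at $\theta_m$.

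If she stays at stage $m$, then (A.2) shows that this score falls at rate at least $1/r$ during the stage. It reaches $-\delta^{m+1}/r$ or less. All later changes total $O(\delta^{m+2})$, so it stays negative.

If she moves at stage $m$, the score rises at rate at least $1/r$, because her own move is omitted from (A.3). Her scores for earlier moves are negative, as just shown. Later moves from her home have smaller targets, so by (A.1) her own move has no effect on their incentives. Those scores are therefore nonpositive throughout stage $m$. She ends the stage with a lead of at least $\delta^{m+1}/r$, which later changes cannot undo. $\Box$

Fix such a $\delta$, with $\theta_{l_*+1}<1/2$. From now on, the constants in $O(\cdot)$ depend only on $s,\kappa,N,\delta$. We choose $\epsilon>0$ small in terms of these, and then a starting time $t_0$ large in terms of $\epsilon$.

**Step 4. The payoff matrices**

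Obtain $H$ from $H^0$ by adding $\epsilon w_m$ to each entry $(j_m,i_m)$, adding $-\epsilon$ to the entry $(1^+,1^-)$, and adding $\epsilon$ to the entry $(3^+,3^-)$. Our open set consists of the matrices

$$A=H-\frac{H\mathbf n\,\mathbf 1^T}{N-1}+E,\qquad \max_{i,j}|E_{ij}|<\epsilon^3 .$$

*Condition **A3**.* Let $z\cdot\mathbf 1=0$. Write $z_b$ for the restriction of $z$ to a block $b$, $Z_b$ for its sum, and $z_C$ for the restriction to the clock blocks. The four parts of $H^0$ contribute to $z\cdot H^0z$ as follows.

- The first gives $\frac12(Z_b^2-|z_b|^2)$ for each block, multiplied by $D$ for clock blocks.
- The second gives $-K\sum_bZ_b^2$.
- The third is skew-symmetric and gives zero.
- Since $\sum_k|\phi_k|^2\le26s^9$, the fourth gives at most $\sqrt{13s^9}\,|z||z_C|\le\frac18|z|^2+26s^9|z_C|^2$.

Since $(D-1)/2\ge26s^9$, we get $z\cdot H^0z\le-\frac38|z|^2$. Hence $z\cdot Az\le-\frac14|z|^2$. Also $|a_{ij}|\le3K$, so $\kappa(A)\le12K\le\kappa$.

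*Condition **A1**.* By **A3**, there is a unique $\mathbf x$ with $A\mathbf x\in\mathbb R\mathbf 1$ and $\mathbf x\cdot\mathbf 1=1$. Put $z=\mathbf x-\mathbf n/N$. The entries of $A\mathbf n/N$ are at most $1.1K/N$ in absolute value, and $\frac14|z|^2\le z\cdot A\mathbf n/N$. Since $N\ge12Ks^2$, this gives $|z|\le4.4\sqrt s\,K/N<1/(4s)$. Thus every $x_i\ge1/(2s)$.

*Condition **A2**.* Let $\omega_i$ be the average of row $i$ of $H^0$. Then $(H\mathbf n)_i/(N-1)$ differs from $\omega_i$ by at most $1.01K(s+1)/(N-1)+O(\epsilon)<1/(4s)$. It therefore suffices to show that $H^0_{ji}-\omega_j+\omega_i\ge1/s$ for $j\ne i$. The third and fourth parts of $H^0$ have zero row sums, so this quantity is:

- $(j-i)/s$ if $j>i$, and $1-(i-j)/s$ if $j<i$, within a sector;
- $D/s$ or $D-D/s$ within a clock block;
- at least $0.99K-K/2-D/s-1$ between blocks.

Hence $A\in\mathcal A(s,\kappa)$.

**Step 5. Coordinates and initial conditions**

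For $i=h(\alpha)$, put $y_j^\alpha=\log(p_j^\alpha/p_i^\alpha)$ and $\mathbf d^\alpha=\mathbf p^\alpha-\mathbf e_i$. Then (1.1) becomes

$$\dot y_j^\alpha=-H_{ji}+(\mathbf e_j-\mathbf e_i)\cdot H\sum_{\beta\ne\alpha}\mathbf d^\beta+O(\epsilon^3).\tag{A.4}$$

Choose one *clock agent* $\alpha_k$ with home $k^-$ for each $k$. Write $\eta_k$ for her coordinate $y_{k^+}$, and $\pi_k$ for her weight on $k^+$. For a worker, write $y_m^\alpha$ for the coordinate of the target of a move $m$ out of her home. All coordinates other than the $\eta_k$ and $y_m^\alpha$ are *dormant*.

The state is *confined* at time $t$ if every dormant coordinate is at most $-\epsilon^3t$. The corresponding weights are then at most $e^{-\epsilon^3t}$. While the state is confined, (A.4) gives

$$\dot\eta_1=\epsilon-\pi_3+O(\epsilon^3),\qquad\dot\eta_2=\pi_1-\pi_3+O(\epsilon^3),\qquad\dot\eta_3=\pi_2-\epsilon+O(\epsilon^3),\tag{A.5}$$

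$$\dot y_m^\alpha=-\epsilon w_m+\ell_m\big[(1+\tfrac1r)\pi_1-10s^3\pi_2\big]+\mathbf u_m\cdot H\sum_{\text{workers }\beta\ne\alpha}\mathbf d^\beta+O(\epsilon^3).\tag{A.6}$$

Let $\nu=\sum_{\text{workers}}(1-p^\alpha_{h(\alpha)})$. Define $q_0,\dots,q_3$ by $\dot q_0=\nu$ and $\dot q_k=\pi_k$, with

$$(q_0,q_1,q_2,q_3)(t_0)=(0,\ 2\epsilon^2t_0,\ 2\epsilon^2t_0,\ \epsilon t_0).$$

Put

$$Y_j^\alpha(t)=-H_{ji}\,t+\sum_{k:\,\alpha_k\ne\alpha}q_k(t)\,(\mathbf e_j-\mathbf e_i)\cdot H\mathbf c_k .$$

Our open set $U$ of initial conditions is given by $|y_j^\alpha(t_0)-Y_j^\alpha(t_0)|<1$ for all coordinates. Since (1.1) is autonomous, starting at $t_0$ is harmless. Integrating (A.4) shows that, as long as the state has remained confined,

$$y_j^\alpha=Y_j^\alpha+O(q_0)+O(\epsilon^3t).\tag{A.7}$$

The term $O(q_0)$ is absent when $i$ and $j$ lie in one clock block. In particular, $(\eta_1,\eta_2,\eta_3)=(\epsilon t-q_3,\ q_1-q_3,\ q_2-\epsilon t)+O(\epsilon^3t)$.

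**Step 6. The cycle repeats forever**

Call $T$ *ready* if the state is confined on $[t_0,T]$ and, at time $T$,

$$|\eta_1|\le1,\qquad \epsilon^2T\le q_1,q_2\le3\epsilon^2T,\qquad q_0\le5N\epsilon^2T .$$

Put $\tau=\epsilon T$ and $t=T+\theta\tau$. At a ready time, (A.7) gives

$$q_3=\tau(1+O(\epsilon)),\qquad \eta_2,\eta_3=-\tau(1+O(\epsilon)),\qquad y_m^\alpha=\tau(-w_m+O(\epsilon)).\tag{A.8}$$

We call a quantity *negligible* if it is at most $e^{-cT}$ in absolute value, for some $c>0$ that may depend on $\epsilon$.

**Lemma A.3.** *The time $t_0$ is ready. If $T$ is ready, so is some $T'=(1+O(\epsilon))T/\epsilon$.*

**Proof.** We follow the trajectory for as long as it is confined. At the end we check that confinement cannot fail.

*The clock.* By (A.5) and (A.8), $\eta_1$ first rises at rate $\epsilon+O(\epsilon^3)$, and $1-\pi_1$ is negligible after a time $\epsilon\tau$. Integrating (A.5) successively gives the following phases. In the first three rows the endpoints have errors $O(\epsilon)$ in $\theta$.

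| Phase | $(\pi_1,\pi_2,\pi_3)$ | State at its end |
|---|---|---|
| $0<\theta<1$ | $(1,0,0)$ | $\eta_2$ rises through $0$ |
| $1<\theta<2$ | $(1,1,0)$ | $\eta_3$ rises through $0$; $\eta_2=\tau(1+O(\epsilon))$ |
| $2<\theta<3$ | $(0,1,1)$ | $\eta_2$ falls through $0$; $\eta_3=\tau(1+O(\epsilon))$ |
| duration $T(1+O(\epsilon))$ | $(0,0,1)$ | $\eta_3$ falls through $0$; $\eta_1,\eta_2=-T(1+O(\epsilon))$ |
| duration $(1+O(\epsilon))T/\epsilon$ | $(0,0,0)$ | $\eta_1$ rises to $-1$ |

At $\theta=2$ we have $\eta_1=O(\epsilon\tau)$. Agent $\alpha_1$ therefore returns home within a time $O(\epsilon\tau)$ of the switch of $\alpha_3$. Every crossing of zero has speed at least $\epsilon/2$. Replacing the $\pi_k$ by their limiting values $0$ or $1$ thus changes their integrals by only $O(1/\epsilon)$.

Let $T'$ be the end of the last phase. Then $q_1(T')$ and $q_2(T')$ equal $(2+O(\epsilon))\tau=(2+O(\epsilon))\epsilon^2T'$, as required. Throughout $[T,T']$,

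$$q_1,q_2=O(\epsilon t),\qquad q_3\le(\tfrac12+O(\epsilon))\,t,\qquad q_1,q_2,q_3\ge\epsilon^2t/2 .\tag{A.9}$$

*The workers return home.* Summing over workers, put

$$G=-\sum\log p^\alpha_{h(\alpha)},\qquad z=\sum\mathbf d^\alpha,\qquad W=\iota\cdot z .$$

Then $1-e^{-G}\le\nu\le G$, and $G(T)$ is negligible. In the rest of this computation we omit negligible terms.

Workers move only to higher labels, so $W\ge\nu$. Also $|z|^2\ge4W^2/s^3$. On vectors supported in $P\cup Q$ with zero sum in each sector, the quadratic form of $H^0$ is $-\frac12|\cdot|^2$. Since $\dot G=\sum_\alpha\sum_jp_j^\alpha\dot y_j^\alpha$, equation (A.6) yields

$$\begin{aligned}\dot G&\le-\tfrac12|z|^2+\tfrac12\sum|\mathbf d^\alpha|^2+(2\pi_1-10s^3\pi_2)W+O(\epsilon\nu)\\&\le-2W^2/s^3+(4-10s^3\pi_2)W .\end{aligned}$$

Here we used $\frac12\sum|\mathbf d^\alpha|^2\le\nu$. Thus $\dot G\le2s^3$ always, and $\dot G\le-9s^3(1-e^{-G})$ when $\pi_2\ge0.99$. It follows that $G\le\epsilon$ for $3/2\le\theta\le3-O(\epsilon)$.

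On that interval, (A.6) makes every $y_m^\alpha$ decrease at rate at least $1$. All of them are therefore below $-\tau$ at $\theta=3+O(\epsilon)$. From then on, as long as they are below $-\tau/2$, we have $\dot y_m^\alpha\le O(\pi_1)$. The integral of $\pi_1$ over the rest of the cycle is $O(1/\epsilon)$, so they stay below $-\tau/2$ until $T'$. Consequently, on $[T,T']$,

$$q_0\le5N\epsilon^2T+4N\tau+1 .$$

This bound is $O(\epsilon t)$, and it is at most $5N\epsilon^2T'$.

*Confinement.* Apply (A.7) and (A.9) to the four kinds of dormant coordinate.

- Between different blocks, $y\le-0.99Kt+(D+2)q_3+O(\epsilon t)\le-t$.
- Towards a lower label in a sector, $y=-t+O(\epsilon t)$.
- From $k^+$ to $k^-$, $y\le-Dt+Dq_3+O(\epsilon t)\le-t$.
- From $k^-$ to $k^+$, for an agent other than $\alpha_k$, $y=\eta_k-(D+O(\epsilon))q_k+O(\epsilon^3t)$.

In the last case, (A.5) gives $\frac d{dt}\log(1+e^{\eta_k})\le2\pi_k$, and so $\eta_k\le2+2q_k$. Hence $y\le-q_k+O(\epsilon^3t)\le-\epsilon^2t/3$.

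All these bounds are strictly stronger than confinement, which therefore persists until $T'$. The same bounds at $t_0$ show that $t_0$ is ready. $\Box$

**Step 7. Almost every trajectory follows the ideal avalanche**

Agents who are exactly alike stay alike, so we must first exclude near coincidences.

In the coordinates $y$, the velocity of each agent is independent of her own state. The flow therefore preserves volume, as is well known for multipopulation replicator equations [3,12]. Velocities are bounded, so the image of $U$ at time $t$ lies in a cube of side $O(t)$. The part of this cube where two agents with the same home have $|y_j^\alpha-y_j^\beta|<e^{-\sqrt t}$, for some $j\neq h(\alpha)$, has volume $O(t^{N(s-1)}e^{-\sqrt t})$. This is summable over integer $t$. By the Borel–Cantelli lemma, almost every trajectory from $U$ satisfies

$$|y_j^\alpha-y_j^\beta|\ge e^{-\sqrt t}\quad\text{for all such }\alpha,\beta,j\text{ and all large integers }t.\tag{A.10}$$

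Fix such a trajectory and a sufficiently late ready time $T$. We claim that, after relabelling agents with the same home,

$$y_m^\alpha(T+\theta\tau)/\tau=\bar y_m^\alpha(\theta)+O(\epsilon),\qquad0\le\theta\le\theta_{l_*+1}.\tag{A.11}$$

This holds at $\theta=0$ by (A.8). Apart from an initial $\theta$-interval of length $O(\epsilon)$, we have $(\pi_1,\pi_2)=(1,0)$ up to negligible errors. Equation (A.6) then agrees with (A.3) up to $O(\epsilon)$ whenever the workers play their ideal strategies.

They do play them, up to negligible errors, whenever the margins in Lemma A.2 exceed the error in (A.11) by $\epsilon$. These margins are piecewise linear and vanish only at the times $\theta_l$. Thus (A.11) propagates between these times, and up to each of them, since an interval of length $O(\epsilon)$ adds only $O(\epsilon)$ to the error. It remains to get past a time $\theta_l$.

Assume (A.11) up to $\theta_l$. Velocities are bounded, so the strict inequalities of Lemma A.2 at $\theta_l$ persist on an interval $[\theta_l,\theta_l+\theta']$, with $\theta'>0$ independent of $\epsilon$. On this interval only the tied workers can mix, and only between $i_l$ and $j_l$. Write $y^\alpha=y_l^\alpha$ for these workers, and put $f(y)=1/(1+e^{-y})$. Initially $y^\alpha=O(\epsilon\tau)$. With the sum taken over the tied workers,

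$$\dot y^\alpha=V_{l-1}(l)-\sum_{\beta\ne\alpha}f(y^\beta)+O(\epsilon).\tag{A.12}$$

Subtracting the exact equations of two tied workers gives, up to a negligible error,

$$\dot y^\alpha-\dot y^\beta=(-\mathbf u_l\cdot A\mathbf u_l)\,\big(f(y^\alpha)-f(y^\beta)\big),\qquad-\mathbf u_l\cdot A\mathbf u_l=1+O(\epsilon).$$

Start at the first integer time in the interval. By (A.10), the order $y^1>y^2>\cdots$ of these workers is preserved, and their differences stay above $\frac12e^{-\sqrt{2T}}$.

Put $B=\log(4rN)$. The logarithm of a difference never decreases at more than a negligible rate. It increases at a rate bounded below by a positive constant while both coordinates lie in $[-B,B]$. It is also at most $O(\log T)$. Hence the *exceptional* times, at which two of the coordinates lie in $[-B,B]$, have total measure $O(\sqrt T)$.

Let $k$ be the number of ideal movers at stage $l$. Then $k\le N_l$, and $k=N_l$ if a $(k+1)$th tied worker exists. If there is no such worker, omit the statements about $y^{k+1}$ below. At a nonexceptional time, (A.2) and (A.12) give two implications.

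- If $y^k\le B$, then $y^{k+1}<-B$, and so $\dot y^k\ge1/r-Ne^{-B}-O(\epsilon)\ge1/(2r)$.
- If $y^{k+1}\ge-B$, then $y^k>B$, and so $\dot y^{k+1}\le-1/r+Ne^{-B}+O(\epsilon)\le-1/(2r)$.

Within a time $O(\epsilon\tau+\sqrt T)=O(\epsilon\tau)$ we therefore reach $y^k\ge B$ and $y^{k+1}\le-B$. From then on, the same estimates make the first $k$ coordinates rise, and the others fall, at rate at least $1/(2r)$. After a further time $\epsilon\tau$, exactly $k$ of the tied workers play $j_l$ and the rest play $i_l$, up to negligible errors.

The tied workers have identical ideal histories, so we may label these $k$ as the ideal movers. Play has differed from the ideal only on a $\theta$-interval of length $O(\epsilon)$. This extends (A.11) to $\theta_l+\theta'$ and completes the induction.

At $\theta=\theta_{l_*+1}$, every agent is within a negligible distance of a pure strategy. By Step 3, none of these strategies is $i_{l_*}$. Lemma A.3 supplies infinitely many ready times, and part (ii) follows. $\Box$

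## APPENDIX B

We prove Theorem 3.2. Scale $A$ so that $\gamma=1$, and write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. If $z\cdot\mathbf 1=0$ and $\mathbf p$ is a probability vector, then

$$z\cdot Az\le-\tfrac4s\|z\|^2,\quad\operatorname{osc}(Az)\le4\kappa\|z\|,\quad\operatorname{osc}(A\mathbf p)\le2\kappa,\quad|z\cdot v|\le\|z\|\operatorname{osc}v .$$

Up to a multiple of $\mathbf 1$, the payoff vector of agent $\alpha$ is $A\mathbf g-A\mathbf p^\alpha$.

**Step 1. An energy inequality**

We modify the relative entropy used for PRD in [3]. For a vector $\mu$ with $\mu\cdot\mathbf 1=0$ and $N\mathbf x+\mu$ positive, put

$$\Phi_\mu=\max_{Z\in\mathbb R^s}\Big[(N\mathbf x+\mu)\cdot Z-\sum_\alpha\log\sum_ip_i^\alpha e^{Z_i}\Big].$$

Modulo $\mathbf 1$, the bracket has a negative definite Hessian and tends to $-\infty$ at infinity. The maximizer is therefore unique modulo $\mathbf 1$ and depends smoothly on the state. Taking $Z=0$ shows that $\Phi_\mu\ge0$, and equality holds when $\mathbf g=\mu$.

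At the maximizer, the probability vectors $\tilde p_i^\alpha\propto p_i^\alpha e^{Z_i}$ sum to $N\mathbf x+\mu$. Order the strategies by decreasing $Z_i$. For each of the $s-1$ proper initial segments $S$, we have $(\tilde{\mathbf p}^\alpha-\mathbf p^\alpha)(S)\ge0$ for every $\alpha$. Moreover, $\|\tilde{\mathbf p}^\alpha-\mathbf p^\alpha\|$ is at most the sum of these $s-1$ numbers. Summing over $\alpha$ gives

$$\sum_\alpha\|\tilde{\mathbf p}^\alpha-\mathbf p^\alpha\|\le s\,\|\mathbf g-\mu\| .$$

Differentiating the maximum along a trajectory, we obtain

$$\dot\Phi_\mu=\sum_\alpha(\mathbf p^\alpha-\tilde{\mathbf p}^\alpha)\cdot(A\mathbf g-A\mathbf p^\alpha)\le(\mathbf g-\mu)\cdot A\mathbf g+2\kappa s\,\|\mathbf g-\mu\| .\tag{B.1}$$

For $\mu=0$ this gives $\dot\Phi_0\le-\frac2s\|\mathbf g\|^2+\frac12\kappa^2s^3$. Since $\Phi_0\ge0$, part (i) follows.

**Step 2. Each level of an excursion yields a one-way cut**

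Put $R=2\kappa s^4$, $b_l=2\kappa s^2R^l$ and $m=s(s+1)/2-1$. By part (i), $\|\mathbf g\|\le b_0$ at some time. Suppose that $\|\mathbf g(T)\|>b_m$ at a later time $T$. We shall derive a contradiction, which proves (ii) because $b_m\le R^{m+1}$.

For $0\le l\le m$, let $t_l$ be the last time before $T$ at which $\|\mathbf g\|=b_l$. Then $t_0<\dots<t_m<T$, and $\|\mathbf g\|\ge b_l$ on $[t_l,T]$. Put

$$\mathbf g_l=\mathbf g(t_l),\qquad\rho_l=\frac1{b_l}\int_{t_l}^T\|\mathbf g\|^2dt,\qquad\Delta_l=-\int_{t_l}^TA\mathbf g\,dt .$$

Then $\int_{t_l}^T\|\mathbf g\|\,dt\le\rho_l$, and

$$\operatorname{osc}\Delta_l\le4\kappa\rho_l,\qquad T-t_l\le\rho_l/b_l,\qquad\rho_{l+1}\le\rho_l/R .$$

Integrate (B.1) over $[t_l,T]$ with $\mu=\mathbf g_l$. Since $\Phi_\mu$ starts at zero and stays nonnegative,

$$\mathbf g_l\cdot\Delta_l\ge\tfrac4s\,b_l\rho_l-4\kappa s\rho_l\ge\tfrac2s\,b_l\rho_l .$$

Order the strategies by decreasing entries of $\Delta_l$, and sum by parts. Some proper initial segment $S_l$, followed by a gap $\zeta_l$ in these entries, satisfies $\mathbf g_l(S_l)\,\zeta_l\ge2b_l\rho_l/s^2$. As $\mathbf g_l(S_l)\le b_l$ and $\zeta_l\le4\kappa\rho_l$, we get

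$$\zeta_l\ge2\rho_l/s^2,\qquad\mathbf g_l(S_l)\ge b_l/(2\kappa s^2).\tag{B.2}$$

Let $i\in S_l$, $j\notin S_l$ and $l'>l$. For every agent, the change in $\log(p_i^\alpha/p_j^\alpha)$ from $t_l$ to $t_{l'}$ is at most

$$-\zeta_l+\operatorname{osc}\Delta_{l'}+2\kappa(T-t_l)\le\rho_l\Big(-\frac2{s^2}+\frac{4\kappa}R+\frac1{s^2}\Big)\le0 .\tag{B.3}$$

**Step 3. Counting the cuts**

We use the standard representation of a probability vector by a race of exponential variables. Let $\xi_1,\dots,\xi_s$ be independent unit exponentials, and let $I^\alpha_l$ be the index that maximizes $p_i^\alpha(t_l)/\xi_i$. Then $I_l^\alpha$ has distribution $\mathbf p^\alpha(t_l)$. By (B.3), almost surely,

$$I^\alpha_{l'}\in S_k\ \Longrightarrow\ I_k^\alpha\in S_k\qquad(l'\ge k).\tag{B.4}$$

Call the ordered pair $(i,j)$ *blocked at level $l$* if $i\notin S_k$ and $j\in S_k$ for some $k\le l$. For such a pair, (B.4) gives

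$$\sum_\alpha\Pr(I_l^\alpha=i,\ I_{l+1}^\alpha=j)\le\sum_\alpha\Pr(I_k^\alpha\in S_k,\ I_l^\alpha\notin S_k)=\mathbf g_k(S_k)-\mathbf g_l(S_k)\le2b_l .$$

At most $s^2/4$ pairs lead into $S_{l+1}$ from outside. If all of them were blocked at level $l$, we would have

$$\mathbf g_{l+1}(S_{l+1})\le b_l+\tfrac{s^2}2\,b_l<s^2b_l=b_{l+1}/(2\kappa s^2),$$

contrary to (B.2). So each of the $m+1$ sets $S_0,\dots,S_m$ blocks a new pair $(i,j)$.

There are two possibilities for this pair. If $(j,i)$ was already blocked, the pair is now blocked in both directions for the first time, which can happen at most $s(s-1)/2$ times. Otherwise no earlier set separated $i$ from $j$. The partition of the strategies generated by the sets is then strictly refined, which can happen at most $s-1$ times. Hence

$$m+1\le\frac{s(s-1)}2+s-1=m,$$

a contradiction. $\Box$

## REFERENCES

[1] V. S. Borkar, S. Jain and G. Rangarajan, Dynamics of individual specialization and global diversification in communities, *Complexity* **3**(3), 50–56 (1998); arXiv:adap-org/9804004.

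[2] V. S. Borkar, S. Jain and G. Rangarajan, Collective behaviour and diversity in economic communities: some insights from an evolutionary game, arXiv:adap-org/9804003.

[3] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[4] R. M. May and W. J. Leonard, Nonlinear aspects of competition between three species, *SIAM J. Appl. Math.* **29**, 243–253 (1975).

[5] J. Hofbauer and S. J. Schreiber, Permanence via invasion graphs: incorporating community assembly into modern coexistence theory, arXiv:2204.03773.

[6] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros, Nash and Wardrop equilibria in aggregative games with coupling constraints, arXiv:1702.08789.

[7] J. S. Jordan, Three problems in learning mixed-strategy Nash equilibria, *Games Econ. Behav.* **5**, 368–386 (1993).

[8] A. Gaunersdorfer and J. Hofbauer, Fictitious play, Shapley polygons, and the replicator equation, *Games Econ. Behav.* **11**, 279–303 (1995).

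[9] J. Hofbauer, S. Sorin and Y. Viossat, Time average replicator and best-reply dynamics, *Math. Oper. Res.* **34**, 263–269 (2009).

[10] J. Duffy and E. Hopkins, Learning, information, and sorting in market entry games: theory and evidence, *Games Econ. Behav.* **51**, 31–62 (2005).

[11] M. X. Goemans, S. Gupta and P. Jaillet, Discrete Newton's algorithm for parametric submodular function minimization, in *Integer Programming and Combinatorial Optimization* (Springer, 2017).

[12] J. W. Weibull, *Evolutionary Game Theory* (MIT Press, 1995).
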